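\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{result}{Result}
\newtheorem{cond}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Grouped BH for One- and Two-Way Classified Hypotheses:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nandi and Sarkar (2018) adapted the Benjamini--Hochberg (BH) procedure to hypotheses classified in one or two ways. They stated that the false discovery rate (FDR) is at most the nominal level $\alpha$ for the oracle procedures under positive regression dependence, and for the data-adaptive procedures under independence. This article treats all six procedures by one truncation step and one count. The oracle statements are proved at full strength. The data-adaptive statements cannot be, because all three are false as printed. For each of them we prove that the FDR is at most $2\alpha$ and that the constant $2$ is best possible. The same short argument gives the level $\alpha$, with the original weights, when rejections are confined to p-values not exceeding the tuning parameter $\lambda$.
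\end{abstract}

\section{Introduction}

When many hypotheses fall into known groups, a testing procedure can gain power by favoring the groups that are rich in signals. Hu et al.\ (2010) did this by weighting the p-values in the procedure of Benjamini and Hochberg (1995), which gives the grouped BH (GBH) procedure. Nandi and Sarkar (2018), referred to below as NS, extended it to hypotheses arranged in rows and columns, and estimated the weights from the numbers of p-values below a fixed $\lambda\in(0,1)$. Their main claim is finite-sample FDR control. It has an oracle half (their Theorems 1, 3 and 5) and a data-adaptive half (their Theorems 2, 4 and 6).

The oracle half rests on a weighted form of the theorem of Benjamini and Yekutieli (2001). The shortest proof of that theorem known to us is due to Finner et al.\ (2009) and is presented in Wang (2022); see also Blanchard and Roquain (2008). It expands the FDR over the possible numbers of rejections, bounds each term by a difference of conditional probabilities, and telescopes. For data-adaptive procedures, the usual leave-one-out theorems require weights that are monotone in every p-value; a recent form is Theorem 3.4 of Ignatiadis et al.\ (2026). Without monotonicity one usually resorts to \emph{censoring}, that is, to forbidding the rejection of large p-values. This device appears in Storey et al.\ (2004), and is used with estimated weights by Li and Barber (2019), Ignatiadis and Huber (2021), and Zhao and Zhou (2024).

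The goal of this article is a simple proof of the main claim of NS, to the extent that it is true. Their estimated weights are not monotone and their procedures are not censored, and we show that \emph{the data-adaptive half is false as stated}. We prove the oracle half in full. In place of the other half we prove the bound $\alpha$ with censoring and the sharp bound $2\alpha$ without it. The counterexamples and the sharp bound are new, as far as we know.

The upper bounds come from one observation: truncating the number of rejections can only increase the expected contribution of a true null, and truncating it at one gives the Bonferroni bound. This replaces both the expansion over rejection counts and the leave-one-out theorem, and it covers oracle and estimated weights alike. What remains is to note that certain fractions add up to one. No outside result is used.

Section 2 contains all the probability needed for the upper bounds. Sections 3 and 4 apply it to one- and two-way classifications, with theorems numbered as in NS. Section 5 gives the counterexamples, and Section 6 concludes.

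\section{Preliminaries and Basic Inequalities}

Let $P_1,\ldots,P_N$ be p-values for $H_1,\ldots,H_N$, and let $I_0\subseteq[N]=\{1,\ldots,N\}$ index the true nulls. A procedure making $R$ rejections, $V$ of them false, has $\mathrm{FDR}=E[V/(R\vee1)]$. As in NS, the following is assumed throughout, and the marginal distributions of the other p-values are arbitrary.

\begin{assump}
Every null p-value is uniformly distributed on $(0,1)$.
\end{assump}

We use positive regression dependence on the subset of nulls (PRDS) in its weak form.

\begin{cond}\label{prds}
For each $i\in I_0$ and each bounded, coordinatewise non-decreasing $\phi$, the function $t\mapsto E[\phi(P_1,\ldots,P_N)\mid P_i\le t]$ is non-decreasing in $t>0$.
\end{cond}

The form stated in NS conditions on $P_i=t$. It implies Condition \ref{prds}, since the average of a non-decreasing function over $(0,t]$ is non-decreasing in $t$.

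\begin{defn}
Given weights $w_i$, put $a_i=\alpha/(Nw_i)\in[0,\infty]$, and say that $H_i$ passes at rank $r$ if $P_i\le ra_i$. The weighted BH procedure finds the largest $R\in[N]$ such that at least $R$ hypotheses pass at rank $R$, and rejects them. If there is no such rank, it rejects nothing and $R=0$.
\end{defn}

This is BH applied to the values $w_iP_i$. By maximality exactly $R$ hypotheses are rejected, and for fixed weights $R$ is non-increasing in every p-value.

\begin{lemma}\label{trunc}
Let $U$ be uniform on $(0,1)$, and let $T$ take values in $\{0,\ldots,N\}$. Suppose that $\Pr(T>r\mid U\le t)$ is non-increasing in $t>0$ for every $r$, as is the case when $T$ is a non-increasing function of $U$. Then, for $0\le a<\infty$,
\[
\Phi(T):=E\left[\frac{I(U\le aT)}{T\vee1}\right]\le a .
\]
\end{lemma}

\noindent\textbf{Proof.} We may assume $a>0$. For $r\ge1$, the variables $T\wedge(r+1)$ and $T\wedge r$ differ only on $D=\{T>r\}$, so
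\[
\Phi(T\wedge(r+1))-\Phi(T\wedge r)=\frac{\Pr(D,\,U\le a(r+1))}{r+1}-\frac{\Pr(D,\,U\le ar)}{r}\le0,
\]
because $\Pr(D,\,U\le t)/t=\Pr(D\mid U\le t)\min(1,1/t)$ is non-increasing. Hence $\Phi(T)\le\Phi(T\wedge1)\le\Pr(U\le a)\le a$. \hfill$\square$

\medskip
Taking $(U,T,a)=(P_i,R,a_i)$ and summing over $i\in I_0$ gives the bound for fixed weights.

\begin{result}\label{fixed}
Under PRDS, the weighted BH procedure with non-random weights has $\mathrm{FDR}\le\sum_{i\in I_0}a_i$.
\end{result}

Now fix $\lambda\in(0,1)$ and let $L=\{i:P_i\le\lambda\}$. All the estimated weights below have the form
\begin{equation}\label{form}
\hat w_i^{-1}=N(1-\lambda)u_i(L),\qquad\text{that is,}\qquad a_i=\alpha(1-\lambda)u_i(L),
\end{equation}
where the non-negative set functions $u_i$ satisfy, for every $A\subseteq[N]$,
\begin{equation}\label{count}
u_i(A)\le u_i(A\cup\{i\})\ \text{ for all } i,\qquad\text{and}\qquad\sum_{i\notin A}u_i(A\cup\{i\})\le1 .
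\end{equation}
The \emph{censored} version of the procedure replaces $a_i$ by $0$ for $i\notin L$, so that no p-value above $\lambda$ passes at any rank.

\begin{result}\label{adaptive}
Let the p-values be independent, and let the weights satisfy (\ref{form}) and (\ref{count}). Write $V=V'+V''$, where $V'$ counts the false rejections with $P_i\le\lambda$. Then, with or without censoring,
\[
E\left[\frac{V'}{R\vee1}\right]\le\alpha\qquad\text{and}\qquad E\left[\frac{V''}{R\vee1}\right]\le\alpha .
\]
Thus $\mathrm{FDR}\le2\alpha$. With censoring, $V''=0$ and $\mathrm{FDR}\le\alpha$.
\end{result}

\noindent\textbf{Proof.} Fix $i\in I_0$ and condition on all p-values except $P_i$. On each of the two ranges $P_i\le\lambda$ and $P_i>\lambda$, the set $L$ is constant. On that range the procedure therefore agrees with a fixed-weight procedure, whose rejection count $T$ is a non-increasing function of $P_i\in[0,1]$ and whose $a_i$ is at most $\alpha(1-\lambda)u_i(L\cup\{i\})$. By Lemma \ref{trunc}, the conditional expected contribution of $H_i$ to either ratio is at most
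\[
\alpha(1-\lambda)\,u_i(L\cup\{i\})=\alpha\,E\big[I(i\notin L)\,u_i(L\cup\{i\})\ \big|\ P_j,\ j\ne i\big].
\]
The equality holds because $L\cup\{i\}$ does not depend on $P_i$. Take expectations, sum over $i\in I_0$, and use (\ref{count}) with $A=L$. \hfill$\square$

\begin{remark}\rm
The inequality in Lemma \ref{trunc} is known (Blanchard and Roquain, 2008, Lemma 3.2). Our proof condenses the telescoping argument of Finner et al.\ (2009) into one repeated step and uses the same monotonicity. The censored case of Result \ref{adaptive} follows the principle of the works on censoring cited above. Exchanging $1-\lambda$ for $I(P_i>\lambda)$, and the sum over groups in (\ref{sum}) below, are ideas retained from NS.
\end{remark}

\section{One-Way Grouped BH Procedure: A Single Partition}

Let $\mathcal G$ be a partition of a set $B\subseteq[N]$ into $d$ non-empty groups. One-way classification is the case $B=[N]$. Smaller sets $B$ will be needed in Section 4.2.

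\subsection{Oracle One-Way GBH}

Put $v_i^{\mathcal G}=0$ for $i\notin B$, and
\[
v_i^{\mathcal G}=\frac1{|G\cap I_0|}\cdot\frac{|G\setminus I_0|}{|B\setminus I_0|}\qquad\text{for } i\in G\in\mathcal G .
\]
This is infinite only in groups without true nulls. If $B\subseteq I_0$, the second factors are undefined, here as in NS, and may be given any non-negative values whose sum over the groups is at most one. Summing group by group gives
\begin{equation}\label{osum}
\sum_{i\in I_0}v_i^{\mathcal G}\le1 .
\end{equation}
The oracle one-way weight is $w_i=\pi_G(1-\pi_0)/(1-\pi_G)$ for $i\in G$, where $\pi_G$ and $\pi_0$ are the proportions of true nulls in $G$ and in $B=[N]$. This says that $a_i=\alpha v_i^{\mathcal G}$, so Result \ref{fixed} yields the following theorem of Hu et al.\ (2010).

\begin{theorem}
Under PRDS, the oracle one-way GBH procedure has $\mathrm{FDR}\le\alpha$.
\end{theorem}

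\subsection{Data-Adaptive One-Way GBH}

Put $u_i^{\mathcal G}=0$ for $i\notin B$, and
\begin{equation}\label{u}
u_i^{\mathcal G}(A)=\frac1{|G\setminus A|+1}\cdot\frac{|G\cap A|}{|B\cap A|+d-1}\qquad\text{for } i\in G\in\mathcal G .
\end{equation}
The ratio $0/0$, which can occur only when $d=1$, is read as $1$. The data-adaptive one-way weights, equation (6) of NS, are given by (\ref{form}) with $u=u^{\mathcal G}$ and $B=[N]$.

\begin{theorem}\label{one}
Under independence, the data-adaptive one-way GBH procedure has $\mathrm{FDR}\le2\alpha$, and its censored version has $\mathrm{FDR}\le\alpha$.
\end{theorem}

\noindent\textbf{Proof.} We check (\ref{count}) for any $B$. Adding $i\in G\setminus A$ to $A$ decreases neither factor in (\ref{u}), since $x/y\le(x+1)/(y+1)$ when $0\le x\le y$. Moreover,
\begin{equation}\label{sum}
\sum_{i\notin A}u_i^{\mathcal G}(A\cup\{i\})
=\sum_{G\in\mathcal G}\ \sum_{i\in G\setminus A}\frac1{|G\setminus A|}\cdot\frac{|G\cap A|+1}{|B\cap A|+d}
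\le\sum_{G\in\mathcal G}\frac{|G\cap A|+1}{|B\cap A|+d}=1 .
\end{equation}
Now apply Result \ref{adaptive}. \hfill$\square$

\begin{remark}\rm
The proof in NS requires each estimated weight to be non-decreasing in every p-value. This holds for the p-values of its own group. However, raising a p-value of \emph{another} group past $\lambda$ lowers $|B\cap L|$ in (\ref{u}), and so lowers the weight. Section 5 shows that this gap cannot be closed.
\end{remark}

\section{Two-Way Grouped BH Procedure: Averaging over Partitions}

Let the hypotheses occupy the cells of an $m\times n$ array, and let $\mathcal R$ and $\mathcal C$ be the partitions of $[N]$ into rows and into columns. Conditions (\ref{count}) and (\ref{osum}) are preserved by convex combinations. It is therefore enough to recognize the reciprocal weights as such combinations.

\subsection{One Hypothesis Per Cell}

The oracle and data-adaptive two-way GBH$_1$ weights, equations (8) and (11) of NS, are
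\[
w_i^{-1}=N\,\frac{v_i^{\mathcal R}+v_i^{\mathcal C}}2,\qquad
\hat w_i^{-1}=N(1-\lambda)\,\frac{u_i^{\mathcal R}(L)+u_i^{\mathcal C}(L)}2 .
\]
Results \ref{fixed} and \ref{adaptive} give the next two theorems.

\begin{theorem}
Under PRDS, the oracle two-way GBH$_1$ procedure has $\mathrm{FDR}\le\alpha$.
\end{theorem}

\begin{theorem}\label{two}
Under independence, the data-adaptive two-way GBH$_1$ procedure has $\mathrm{FDR}\le2\alpha$, and its censored version has $\mathrm{FDR}\le\alpha$.
\end{theorem}

\subsection{Several Hypotheses Per Cell}

Let row $g$ contain $n_{g\cdot}$ hypotheses, and let $\mathcal R_g$ be its partition into $n$ cells. Define $n_{\cdot h}$ and $\mathcal C_h$ likewise for column $h$. Put
\begin{equation}\label{mix}
u=\frac14u^{\mathcal R}+\frac14u^{\mathcal C}+\sum_{g=1}^m\frac{n_{g\cdot}}{4N}\,u^{\mathcal R_g}+\sum_{h=1}^n\frac{n_{\cdot h}}{4N}\,u^{\mathcal C_h},
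\end{equation}
and define $v$ by the same formula with $v$ in place of $u$. The two-way GBH$_{>1}$ weights are $w_i^{-1}=Nv_i$ and $\hat w_i^{-1}=N(1-\lambda)u_i(L)$. Indeed, for $i$ in cell $(g,h)$ only $\mathcal R_g$, $\mathcal C_h$, $\mathcal R$ and $\mathcal C$ contribute, and they give, in this order, the four terms in equations (13) and (16) of NS. The coefficients in (\ref{mix}) sum to one, so Results \ref{fixed} and \ref{adaptive} apply again.

\begin{theorem}
Under PRDS, the oracle two-way GBH$_{>1}$ procedure has $\mathrm{FDR}\le\alpha$.
\end{theorem}

\begin{theorem}\label{many}
Under independence, the data-adaptive two-way GBH$_{>1}$ procedure has $\mathrm{FDR}\le2\alpha$, and its censored version has $\mathrm{FDR}\le\alpha$.
\end{theorem}

\section{Counterexamples}

The proofs of the upper bounds are now complete. This section shows why the uncensored procedures cannot be given the bound $\alpha$.

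\subsection{One-Way Classified Hypotheses at Level 0.05}

Take $\alpha=0.05$, $\lambda=0.001$, and $N=12500$ hypotheses in two groups.
\begin{itemize}
\item Group 1 has $500$ true nulls with independent uniform p-values, and $10$ false nulls with p-value $0$.
\item Group 2 has one false null with p-value $0$, and $11989$ false nulls with p-value $0.0042$.
\end{itemize}
Let $X$ be the number of null p-values not exceeding $\lambda$. By (\ref{form}) and (\ref{u}), the values of $a_i$ in the two groups are
\[
a^{(1)}=\frac{0.04995\,(10+X)}{(501-X)(12+X)},\qquad a^{(2)}=\frac{0.04995}{11990\,(12+X)} .
\]

If $X=0$, then $Na^{(1)}>1$ and $Na^{(2)}>0.0043$. Every hypothesis is rejected, and $V/R=0.04$.

If $X\ge1$, then $Na^{(2)}<0.0041$, so at most $11$ false nulls are rejected. Also
\[
(11+X)\,a^{(1)}\ge\frac{12\cdot0.04995\cdot11}{500\cdot13}>\lambda ,
\]
so all $11+X$ members of $L$ pass at rank $11+X$. Hence $R\ge12$ and $V/R\ge1/12$.

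Since $\Pr(X=0)=0.999^{500}\le e^{-1/2}<0.61$, we obtain
\[
\mathrm{FDR}\ge0.61\cdot0.04+0.39/12=0.0569>\alpha .
\]
The point masses are not essential. The same calculation applies if the values $0$ and $0.0042$ are replaced by independent continuous variables on $[0,10^{-6}]$ and $[0.0041,0.0043]$.

\subsection{One- and Two-Way Classified Hypotheses: The Sharp Constant}

In this example a single null p-value, by falling below $\lambda$, removes most of the rejections. A symmetric design pushes this effect to its limit in all three layouts.

\begin{theorem}\label{sharp}
For each of the uncensored procedures in Theorems \ref{one}, \ref{two} and \ref{many}, the supremum of $\mathrm{FDR}/\alpha$ equals $2$. The supremum is taken over layouts, over $\alpha,\lambda\in(0,1)$, and over independent p-values satisfying Assumption 1.
\end{theorem}

The proof is in the Appendix.

\section{Concluding Remarks}

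All six procedures are handled by Lemma \ref{trunc} and the sums (\ref{osum}) and (\ref{sum}). The proof applies unchanged to any fixed convex combination of partitions, and hence to any number of classifications.

The correction is mild in practice. If the uncensored procedure rejects no p-value above $\lambda$, censoring does not change its output. Result \ref{adaptive} also shows that its FDR is at most $\alpha+\Pr(V''>0)$. Our counterexamples use small values of $\lambda$ and tightly clustered non-null p-values. They do not decide whether the uncensored procedures have level $\alpha$ at the particular value $\lambda=1/2$, or when every non-null p-value has a non-increasing density. We leave these questions open.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{sharp}}

Only the lower bound remains to be proved.

\medskip\noindent\emph{The design.} Fix an integer $k\ge5$ and put $b=k+k^2+k^3$. A \emph{unit} consists of $k$ false nulls with p-value $0$, $k^2$ false nulls with a p-value $q$ chosen below, and $k^3$ true nulls. All p-values are independent. We use a $b\times b$ array.
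\begin{itemize}
\item For GBH$_1$, the first row is a unit and the other rows are its cyclic shifts, so every row and every column is a unit.
\item For one-way GBH, use the same array with the rows as groups.
\item For GBH$_{>1}$, place a unit in every cell.
\end{itemize}
Let $Z$ and $Q$ index the false nulls with p-values $0$ and $q$. With $z=|Z|$, we have $|Q|=kz$ and $N_0:=|I_0|=k^2z$.

By symmetry, $u_j(Z)$ has the same value $u_*$ for all $j$. Each partition $\mathcal G$ involved has $d$ groups of $c$ units each, for some $c$ and $d$, so
\[
\sum_{j\in I_0}u_j^{\mathcal G}(Z)=\frac{ck^3}{c(k^2+k^3)+1}\cdot\frac{dck}{dck+d-1}\ge\frac{k}{k+2}\cdot\frac{k}{k+1}.
\]
Averaging over the partitions gives $N_0u_*\ge k^2/\{(k+1)(k+2)\}$. Put $r=(k+1)z+1$ and, for small $a>0$, choose
\[
\lambda=(z+1)a,\qquad q=ra,\qquad\alpha=\frac{a}{(1-\lambda)u_*}.
\]
When $L=Z$, every $a_j$ equals $a$. When $L=Z\cup\{i\}$ with $i\in I_0$, formula (\ref{u}) gives three facts.
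\begin{itemize}
\item[(i)] $a_i\ge a$.
\item[(ii)] $a_j\le2a$ for all $j$, since each of the two factors in (\ref{u}) is multiplied by at most $1+1/k$.
\item[(iii)] $a_j<a$ if $j$ shares neither a row nor a column with $i$. Indeed, the counts in the groups of $j$ are unchanged, while $|B\cap L|$ does not decrease for any $B$ and increases for $B=[N]$.
\end{itemize}

\noindent\emph{The rejections.} For $i\in I_0$, let $E_i$ be the event that $P_i\le q$ and all other null p-values exceed $2Na$. Since $\lambda<q\le Na$, these events are disjoint, and on $E_i$ the set $L$ is $Z$ or $Z\cup\{i\}$. On $E_i$ no other true null passes at any rank, so $R\le r$.

If $\lambda<P_i\le q$, all $r$ members of $Z\cup Q\cup\{i\}$ pass at rank $r$. Thus $V/R=1/r$.

If $P_i\le\lambda$, all members of $Z\cup\{i\}$ pass at rank $z+1$ by (i), and are rejected. By (iii), no member of $Q$ outside the row and column of $i$ is rejected. That row and column contain at most $2kz/b\le z$ members of $Q$, so $R\le2z+1\le3z$. Now (ii) gives $Ra_j\le6za<q$ for all $j$, so no member of $Q$ is rejected at all. Thus $V/R=1/(z+1)$.

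\medskip\noindent\emph{The FDR.} Adding the contributions of the events $E_i$ gives
\[
\mathrm{FDR}\ge N_0(1-2Na)^{N_0-1}\left\{\frac{\lambda}{z+1}+\frac{q-\lambda}{r}\right\}
=N_0a\,(1-2Na)^{N_0-1}\left\{1+\frac{kz}{r}\right\}.
\]
Since $r\le(k+2)z$, it follows that
\[
\liminf_{a\downarrow0}\frac{\mathrm{FDR}}{\alpha}\ge N_0u_*\left(1+\frac{k}{k+2}\right)\ge\frac{2k^2}{(k+2)^2}.
\]
The right-hand side exceeds $1$ for every $k\ge5$, and tends to $2$ as $k\to\infty$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

\bibitem{BY} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\bibitem{BR} Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.

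\bibitem{FDR} Finner, H., Dickhaus, T. and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. \emph{Ann. Statist.} 37, 596--618.

\bibitem{HZZ} Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with groups. \emph{J. Amer. Statist. Assoc.} 105, 1215--1227.

\bibitem{IH} Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83, 720--751.

\bibitem{IWR} Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

\bibitem{LB} Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{J. R. Stat. Soc. B} 81, 45--74.

\bibitem{NS} Nandi, S. and Sarkar, S. K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.

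\bibitem{STS} Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.

\bibitem{W} Wang, R. (2022). Elementary proofs of several results on false discovery rate. arXiv:2201.09350.

\bibitem{ZZ} Zhao, H. and Zhou, H. (2024). $\tau$-censored weighted Benjamini--Hochberg procedures under independence. \emph{Biometrika} 111, 479--496.

\end{thebibliography}

\end{document}
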